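# Interval jitter measures synaptic current in integrate-and-fire circuits with arbitrarily fast hidden input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synapses are inferred from paired spike trains by attributing finely-timed synchrony to a direct connection, on the hypothesis that all other input is slow. We prove that this hypothesis can be dropped for noisy integrate-and-fire neurons. The hidden input may be shared, nonstationary, recurrent and arbitrarily fast, provided that its amplitude is bounded. With white private noise, the interval jitter statistic measures the synaptic current in units of the noise, through a universal constant. The error after a recording of duration $D$ is of order $D^{-1/6}$, and no analysis of the two spike trains achieves a better worst-case rate. For the colored-noise, adaptive-threshold model of Platkiewicz et al., the same statistic determines the presence and sign of the synapse and estimates its causal effect. In contrast, if hidden input can modulate the variance of white private noise even slightly, no polynomial rate is possible.

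## 1 Introduction

A narrow short-latency peak in the cross-correlogram (CCG) is the main evidence for a synapse in extracellular recordings (Fujisawa et al. 2008; English et al. 2017). Unobserved common input can also synchronize two neurons. Interval jitter separates the two explanations by assuming that background spikes are uniformly placed within intervals of some length $\Delta$ (Amarasingham et al. 2012).

Platkiewicz et al. (2021) built an estimator of a synapse's causal effect on this assumption and tested it on simulated integrate-and-fire pairs. The estimator tracked the synaptic current almost linearly across background states. Its justification, however, required a background timescale that is unknown in practice, and its link to the membrane equations was numerical. This leaves three questions. Does the inference survive when the background is as fast as the synapse? Which physiological quantity does it measure? How well can the least favorable background imitate a synapse?

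We answer these questions from the membrane equations. The mechanism is clearest with white noise. Over a time $\Delta$, any bounded current changes a neuron's firing density by at most order $\sqrt\Delta$. Common input must act on both neurons to create synchrony, so its relative contribution is of order $\Delta$. A synapse is already locked to the presynaptic spike and acts on only one neuron, so its contribution is of order $\sqrt\Delta$. The neurons therefore supply the separation themselves, and $\Delta$ can be chosen from the length of the recording.

## 2 Results

### 2.1 Biophysical models

We observe the spikes of a reference neuron $R$ and a target neuron $T$ on $[0,D]$. The target's clock is shifted by the known synaptic latency $\delta$, so a reference spike at time $s$ arrives at time $s$.

The circuit runs from time $-1$ with filtration $(\mathcal F_t)$. The private noises $W^R,W^T$ are independent standard $(\mathcal F_t)$-Brownian motions. The initial field $\mathcal F_{-1}$ may contain the whole course of any external input. We write $X$ for a neuron's distance below threshold, scaled by its noise amplitude.

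**(A1)** A neuron spikes when $X$ reaches $0$. It is then refractory for at least 2 time units and restarts with $X\ge1$.

**(A2)** Fix any $t_0$ and condition on $\mathcal F_{t_0}$. On $[t_0,t_0+2]$, until its next spike, each neuron's coefficients are measurable nonanticipating functionals of its own path. The only exception is the monosynapse described below. The time and position $X$ of a restart in this window are $\mathcal F_{t_0}$-measurable.

The numerical constants here and in (2) only fix the unit of time. Any finite bounds take this form once the unit is small enough.

Assumption (A2) says that indirect routes are slower than the direct one. It holds in a recurrent network whose latencies are all at least $\delta_0$, where $\delta_0\le\delta\le2\delta_0-2$. To see this, let $\mathcal F_t$ contain the noise of $R$ up to real time $t$, that of $T$ up to $t+\delta$, and that of every other neuron up to $t+\delta+2-\delta_0$.

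#### 2.1.1 White-noise circuits

Outside refractory periods,

$$dX^R_t=-u^R_t\,dt+dW^R_t,\qquad dX^T_t=-\big(u^T_t+j(t-s,X^T_t)\big)\,dt+dW^T_t, \tag{1}$$

where $s$ is the latest reference spike. The synaptic current $j(a,x)$ vanishes for $a\ge2$, its later part being counted in $u^T$. For some $|w|\le1$ we assume

$$|u_t|\le1+X_t,\qquad |j(a,x)|\le1+x,\qquad |j(a,x)-w|\le\sqrt a+x\quad(0<a<2). \tag{2}$$

Thus $w$ is the initial slope of the postsynaptic potential at threshold, divided by the noise amplitude.

The drifts $u^R,u^T$ are unknown and need not be continuous. They contain the leak, the intrinsic currents and all hidden input, which enters the membrane exactly as the monosynapse does. The class includes leaky integrate-and-fire neurons with bounded input and exponential current or conductance synapses.

#### 2.1.2 Colored-noise circuits

Here the noise drives the membrane velocity:

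$$dX_t=-Y_t\,dt,\qquad dY_t=b_t\,dt+dW_t. \tag{3}$$

At a reference spike $s$, the target's velocity jumps by $w_s$, and afterwards its drift may depend on $s$. For some $\Lambda$, we assume that $|b_t|,|w_t|\le\Lambda$, that $w_t$ is $\Lambda$-Lipschitz while the target is active, and that $|Y|\le\Lambda$ at restarts.

The model of Platkiewicz et al., with a refractory period, has this form:

$$\tau_m\dot V=-V+I+\tfrac{g_s}{g_l}(E_s-V),\qquad \tau_T\dot V_T=-V_T+f(V),$$
$$\tau_I\,dI=(\mu(t)-I)\,dt+\sigma_I\sqrt{2\tau_I}\,dW.$$

Here $f$ is a rectifier, and $g_s$ jumps at each reference spike and decays exponentially. Take $X\propto V_T-V$, so that $w_t\propto E_s-V_t$.

Let the input $\mu$ be any bounded process compatible with (A2). With probability at least $1-1/D$, the variables $I,V,V_T$ stay of order $\sqrt{\log D}$ throughout the recording. Hence so do $Y,b,w$ and $\dot w$. For large $D$, truncation at $\Lambda=\log D$ places the model in the class and leaves it unchanged on that event.

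### 2.2 Excess synchrony and the causal effect

Divide time into bins of width $\Delta/2$. For each $k\ge0$ with $(k+2)\Delta\le D$, let $B_1,B_2,B_3$ be the three bins following $k\Delta$. The $k$th reference interval is $B_1\cup B_2$, and the $k$th target interval is $B_2\cup B_3$.

Let $N$ count the $k$ for which both intervals contain a spike. Let $S$ count those that are *synchronous*, meaning that the target spike falls in the bin just after that of the reference spike. Define

$$\hat\theta=2S-N.$$

This is the bias-corrected jitter estimator of Platkiewicz et al., with two bins per interval and a lag one bin beyond the latency.

For a reference spike $s$ in one of these intervals, let $\pi(s)$ be the probability, given $\mathcal F_s$, that the target fires in the synchronous bin. Let $\pi^0(s)$ be the same probability when that spike's synaptic event is deleted. The causal effect is

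$$\theta=\sum_s\big(\pi(s)-\pi^0(s)\big).$$

It is the conditional mean of the frozen-noise counterfactual difference, taken one presynaptic spike at a time.

### 2.3 Measuring the synaptic current

Define the constants

$$\gamma=\frac{2(16\sqrt2-9\sqrt3-6)}{15\sqrt\pi}\approx0.078,\qquad \gamma'=\frac{2(8\sqrt2-4)}{15\sqrt\pi}\approx0.550.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every white-noise circuit and all $D\ge1$, $0<\Delta\le1/2$ and $z\ge1$, with probability at least $1-12e^{-z}$,*

$$|\hat\theta-\gamma w\sqrt\Delta\,N|+|\theta-\gamma'w\sqrt\Delta\,N|\le C\big(D\Delta^2+\sqrt{D\Delta z}+z\big).$$

In particular, take $\Delta=D^{-1/3}$ and set

$$\hat w=\frac{2S-N}{\gamma N\sqrt\Delta}.$$

With the same probability, $N\ge\kappa D\Delta$ implies

$$|\hat w-w|\le Cz\,\kappa^{-1}D^{-1/6}.$$

The condition on $N$ can be checked from the data. It says that the CCG does not vanish at the synaptic latency. The estimator involves no membrane time constant, threshold, reset or property of the background.

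### 2.4 The least favorable background

**Theorem 2.** *There are absolute constants $C,c,\kappa>0$ such that, for every sufficiently small $w>0$, some white-noise circuit with synaptic current $j(a,x)=w$ for $a<2$ has the following properties.*

*(a) There is a white-noise circuit with no synapse such that, for every $D\ge1$, the two laws of the paired spike trains on $[0,D]$ are within total variation distance $Cw^3\sqrt D$. In both circuits, $P(N\ge\kappa D\Delta)\to1$ as $D\Delta\to\infty$, uniformly in $w$.*

*(b) Fix $\eta>0$, and allow hidden input to modulate the private noise variances within $[1-\eta,1+\eta]$. For $w$ small enough in terms of $\eta$, there is then a circuit with no synapse within distance $\sqrt D\exp(-w^{-c})$.*

Take $w$ to be a small multiple of $D^{-1/6}$ in (a). Every estimator then errs by at least $w/2$, with probability at least $1/3$, in one of the two circuits. So the rate in Theorem 1 is minimax optimal, and detecting a synapse of size $w$ takes time of order $w^{-6}$. This holds even if the synaptic waveform is known.

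Part (b) shows that a restriction on the noise amplitude is essential.

### 2.5 The adaptive-threshold conductance model

**Theorem 3.** *Fix $\varepsilon>0$ and $c\ge1$, let $D$ be sufficiently large, and set $\Delta=D^{-2/3}$. Consider any colored-noise circuit with $\log D\le\Lambda\le(\log D)^c$. Let $p_D$ be the probability that $|Y|$ exceeds $\Lambda$ in either neuron by time $D$. With probability at least $1-1/D-p_D$,*

$$|4\hat\theta-\theta|\le D^{1/6+\varepsilon}.$$

*If the synapse has a fixed sign, with $\pm w_t\ge w_*>0$, then on the same event*

$$\pm\hat\theta\ge\frac{w_*N}{40\Lambda}-D^{1/6+\varepsilon}.$$

Without a synapse, $\theta=0$. Suppose that $N\ge\kappa D\Delta=\kappa D^{1/3}$. Comparing $\hat\theta$ with $\pm D^{1/4}$ then classifies the pair as excitatory, inhibitory or unconnected. For a connected pair, $4\hat\theta$ estimates $\theta$ with relative error $D^{-1/6+o(1)}$. Both conclusions hold however fast $\mu(t)$ varies.

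## 3 Discussion

### 3.1 Interpretation

In both models, $\hat\theta/\theta$ approaches a constant that does not depend on the background. The constant is $\gamma/\gamma'\approx0.14$ for white noise and $1/4$ for colored noise. It is less than one because the synapse also raises firing in the bins that jitter uses as a control. Platkiewicz et al. observed underestimation, and linearity in the current, at a fixed $\Delta$. Our limits agree qualitatively with those observations.

### 3.2 Other approaches to synaptic inference

The causal framework of Saccomano et al. (2024) retains conditional uniformity as an assumption. Ladenbauer et al. (2019) fit integrate-and-fire likelihoods under a model for the input.

Rigorous pairwise guarantees exist for intensity-based models. De Santis et al. (2022) and De Santis (2026) treat Galves–Löcherbach networks of bounded in-degree. Mossel and Sridhar (2026) treat sparse Hawkes networks whose baselines have bounded logarithmic derivative. These works also count events in short windows. Jung and Lee (2026) show that common signals can reproduce the second-order statistics of Hawkes coupling. We know of no earlier guarantee for threshold neurons under arbitrary bounded hidden input.

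Linear response theory anticipates our mechanism. It gives an $\omega^{-1/2}$ high-frequency response for white noise and an instantaneous response for colored noise (Brunel et al. 2001). It also gives an instantaneous response to the noise variance (Lindner and Schimansky-Geier 2001). Ostojic et al. (2009) used it to compute the CCGs produced by synapses and by common input. Our estimates require neither weak input nor a stationary state.

Regularity of first-passage densities has been studied for deterministic forcing (Delarue et al. 2015; Lee 2016). Baños and Krühner (2016) treat transition densities with path-dependent drift. Lemma 2 uses the standard Duhamel method, and Lemma 4 adapts the short-time Gaussian comparison of Fournier and Printems (2010).

### 3.3 Limitations

We assume a known latency, an abrupt onset of the synaptic current, and independent private noises of constant amplitude. Shared white noise is not covered. The constant $C$ is not evaluated, and we do not claim that present recordings reach the asymptotic regime.

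Theorem 2 is a worst-case result, and its circuits use delayed feedback and voltage-dependent input. For colored noise we recover the sign and causal effect but not the current, and we do not claim that the rate is optimal.

## 4 Methods

### 4.1 Preliminary notation and concentration

The letters $C,c$ denote positive absolute constants that may change from line to line. Write $N_k,\hat\theta_k,\theta_k$ for the contributions of the $k$th interval. In terms of the reference and target spike times $s,t$,

$$\hat\theta_k=(1_{B_1}-1_{B_2})(s)\,(1_{B_2}-1_{B_3})(t). \tag{4}$$

By (A1), each neuron fires at most once in a window of length less than 2. Condition on the beginning of such a window. By (A2) and Girsanov's theorem, the joint law of the paths, stopped at their spikes, factors as follows. The reference follows its own equation. Given the reference path, the target has the law $Q_s$ of its equation with a synaptic event at $s$. We write $Q$ for its law with no new event. The laws $Q_s$ and $Q$ agree up to time $s$.

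**Lemma 1.** *Let $\xi_k$ be $\mathcal F_{(k+2)\Delta}$-measurable, with $|\xi_k|\le10$, and zero unless the reference fires in its $k$th interval. Suppose that, for some $\beta,p\ge0$,*

$$E[\xi_k\mid\mathcal F_{k\Delta-1}]\le\beta\Delta,\qquad E[\,|\xi_k|\mid\mathcal F_{k\Delta-1}]\le p\Delta.$$

*Then $\sum_k\xi_k\le C(D\beta+\sqrt{Dpz}+z)$ with probability at least $1-3e^{-z}$.*

**Proof.** Let $\Xi_n$ be the sum over $k\Delta\in[n,n+1)$. It is $\mathcal F_{n+2}$-measurable and has at most one nonzero term. Given $\mathcal F_{n-1}$, its mean is at most $2\beta$ and its second moment is at most $20p$.

The inequality of Freedman (1975) says that a martingale with increments bounded by $K$ and total conditional variance at most $V$ exceeds $\sqrt{2Vz}+Kz$ with probability at most $e^{-z}$. Apply it to the centered $\Xi_n$ in each residue class modulo 3. ∎

### 4.2 Firing under an arbitrary current

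For $a,x>0$, put

$$\varphi_a(x)=\frac{e^{-x^2/2a}}{\sqrt{2\pi a}},\qquad f_a(x)=\frac xa\varphi_a(x),\qquad H_a(x)=\int_0^af_v(x)\,dv.$$

Thus $H_a(x)$ is the probability that Brownian motion from $x$ reaches 0 by time $a$. Differentiating, and using $H_{4a}(x)\ge ce^{-x^2/4a}$, gives for $a\le4$

$$(1+x)\big(|\partial_xf_a|+a|\partial_a\partial_xf_a|\big)\le Ca^{-3/2}H_{4a}(x). \tag{5}$$

Consider one neuron on the window $[0,2]$. It starts at time $r_0$ from $x_0>0$, where either $r_0=0$ or $x_0\ge1$. It follows $dX=-b\,dt+dW$, with $b$ adapted and $|b|\le2(1+X)$, and it spikes at time $\tau$. For the target, $b$ includes any current left from a reference spike before the window. Write

$$\langle g\rangle_t=E[g(X_t);\,r_0\le t<\tau].$$

**Lemma 2.** *The time $\tau$ has a density $\rho$ on $[0,2]$. For $t,t'\in[1,2]$ and $0<a\le1$,*

$$\rho(t)\le C,\qquad|\rho(t)-\rho(t')|\le C|t-t'|^{1/2},$$
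$$\langle H_{4a}\rangle_t\le Ca,\qquad|\langle f_a\rangle_t-\rho(t)|\le C\sqrt a.$$

**Proof.** All these quantities vanish before $r_0$, so take $t\ge r_0$. Put $e(r,v)=E[b_r\,\partial_xf_v(X_r);\tau>r]$. The function $f$ solves the heat equation and vanishes at $x=0$, so Itô's formula gives

$$\langle f_a\rangle_t=f_{t-r_0+a}(x_0)-\int_{r_0}^te(r,t-r+a)\,dr. \tag{6}$$

*Mass near threshold.* For $0<d<1$, let $n_d(t)=\sup_{a\ge d}\langle H_a\rangle_t/a$, which is at most $1/d$. By (5) and the monotonicity of $H_a$ in $a$,

$$|e(r,v)|\le Cv^{-3/2}(4v+d)\,n_d(r).$$

For $d\le a\le1$, average (6) over parameter values in $(0,a)$. For $a>1$, use $H_a\le1$. The result is

$$n_d(t)\le q(t)+C\int_{r_0}^t\frac{n_d(r)}{\sqrt{t-r}}\,dr,\qquad q(t)=1+C\min\{x_0^{-2},\,x_0(t-r_0)^{-3/2}\}.$$

The iterated convolutions of $Ct^{-1/2}$ sum to at most $C't^{-1/2}$ on $(0,2]$. Iterating the inequality therefore gives

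$$n_d(t)\le q(t)+C\int_{r_0}^t(t-r)^{-1/2}q(r)\,dr.$$

Uniformly in the starting point, $\int_{r_0}^2 q\le C$, and $q(t)\le C$ for $t\ge1/4$. Hence $n=\sup_dn_d$ satisfies $\int_0^2n\le C$, and $n\le C$ on $[1/2,2]$. This proves the bound on $\langle H_{4a}\rangle_t$. Together with (5), it also gives

$$|e(r,v)|+v|\partial_ve(r,v)|\le Cn(r)v^{-1/2}. \tag{7}$$

*The density.* Define $\rho(t)$ as the right side of (6) at $a=0$. Apply Itô's formula to $H_{t-r}(X_r)$ and then Fubini's theorem, which (7) justifies. This gives $P(\tau\le t)=\int_{r_0}^t\rho$.

We have $|\partial_vf_v(x_0)|\le C$ whenever $v\ge1$ or $x_0\ge1$. So for $t\ge1$, (6) and (7) give

$$|\langle f_a\rangle_t-\rho(t)|\le Ca+C\int_{r_0}^tn(r)\Big(\frac1{\sqrt{t-r}}-\frac1{\sqrt{t-r+a}}\Big)dr\le C\sqrt a.$$

Taking $a=1$ bounds $\rho$. Finally, for $t+a\le2$,

$$\rho(t+a)-\langle f_a\rangle_t=-\int_t^{t+a}e(r,t+a-r)\,dr=O(\sqrt a),$$

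which proves the Hölder bound. ∎

### 4.3 The response to one synaptic event

**Lemma 3.** *Let $\rho$ be the target's spike density under $Q$. For $1\le s<s+A\le2$,*

$$Q_s(\tau\le s+A)-Q(\tau\le s+A)=w\rho(s)\sqrt{8/\pi}\int_0^A\sqrt a\,da+O(A^2).$$

**Proof.** Condition on the path up to $s$. If the neuron has already fired, there is no difference between the two laws.

The drifts are bounded on $[0,2]$, so crossing $[0,1]$ or $[1,2]$ within time $A$ has probability $O(e^{-c/A})$. Up to this error we may ignore a neuron that is refractory or has $X_s>1$. We may also set both drifts to zero above level 2.

Let $X_s=x\le1$. Consider a Brownian motion $B$ from $x$, stopped at 0 or after time $A$, whichever comes first. Relative to it, a bounded drift $-b$ has Girsanov density

$$Z^b=1-\int b\,dB+O_{L^2}(A).$$

By (A2), the functional $b$ is the same under $Q$ and $Q_s$. Using (2) and the Itô isometry,

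$$Z^{b+j}-Z^b=-\int j\,dB+O_{L^2}(A)=w(x-B_{\rm end})+O_{L^2}(A+x\sqrt A).$$

On the event of a spike, $B_{\rm end}=0$, and this event has Brownian probability $H_A(x)$. By Cauchy–Schwarz, the conditional difference of probabilities is

$$wxH_A(x)+O\big((A+x\sqrt A)H_A(x)^{1/2}\big)=wxH_A(x)+O\big(AH_{4A}(x)\big).$$

By Lemma 2, the unconditional difference is $w\langle xH_A\rangle_s+O(A^2)$.

To evaluate this mean, use the identities

$$xH_A(x)=2A\varphi_A(x)-\int_0^A\varphi_a(x)\,da,\qquad\varphi_a(x)=\int_0^a\frac{f_v(x)}{\sqrt{2\pi(a-v)}}\,dv.$$

The first follows by differentiating in $A$. The second is the decomposition of Brownian motion at its first visit to 0.

By Lemma 2, the second identity gives $\langle\varphi_a\rangle_s=\rho(s)\sqrt{2a/\pi}+O(a)$. The first then gives

$$\langle xH_A\rangle_s=\tfrac23\sqrt{8/\pi}\,\rho(s)A^{3/2}+O(A^2).\qquad∎$$

### 4.4 Proof of Theorem 1

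Condition on $\mathcal F_{k\Delta-1}$ and measure time from $k\Delta-1$. Let $\rho_R$ be the reference's spike density, let $\rho_T$ be the target's density under $Q$, and put $\varrho=\rho_R(1)\rho_T(1)$. By Lemmas 2 and 3, for a reference bin $B$ and a target bin $B'$,

$$P(s\in B,\,t\in B')=\int_B\rho_R\int_{B'}\rho_T+\varrho w\sqrt{8/\pi}\iint_{B\times B'}\sqrt{(t-s)_+}\,ds\,dt+O(\Delta^3).$$

By (4), the first term contributes to $E\hat\theta_k$ the product

$$\Big(\int_{B_1}\rho_R-\int_{B_2}\rho_R\Big)\Big(\int_{B_2}\rho_T-\int_{B_3}\rho_T\Big)=O(\Delta^{3/2})\,O(\Delta^{3/2}).$$

When $B'$ lies 0, 1 or 2 bins after $B$, the double integral equals $\frac4{15}(\Delta/2)^{5/2}$ times $1$, $4\sqrt2-2$ or $9\sqrt3-8\sqrt2+1$, respectively. Summing over bins gives

$$E\hat\theta_k=\gamma w\varrho\Delta^{5/2}+O(\Delta^3),\qquad E\theta_k=\gamma'w\varrho\Delta^{5/2}+O(\Delta^3),$$
$$EN_k=\varrho\Delta^2+O(\Delta^{5/2}).$$

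The four variables $\pm(\hat\theta_k-\gamma w\sqrt\Delta N_k)$ and $\pm(\theta_k-\gamma'w\sqrt\Delta N_k)$ therefore satisfy Lemma 1 with $\beta=C\Delta^2$ and $p=C\Delta$. ∎

### 4.5 Proof of Theorem 2

**The connected circuit.** The circuit runs in independent trials, with time measured from the start of each trial. The target starts from $X=1$ at time 0, and the reference starts from $X=1$ at time 1. Both drift toward threshold at speed $\lambda=1/2$. After the reference spike, the target's speed is $\lambda+w$. Each neuron fires once, and the next trial begins 2 units after the later spike. Conditions (A1), (A2) and (2) hold.

Let $g$ be the inverse Gaussian density of the passage time from 1 to 0 at speed $\lambda$. The spike times in a trial have density

$$g(s-1)\,g(t)\,(1+\psi(s,t)),$$

with $\psi=0$ for $t\le s$.

For $a=t-s>0$, Girsanov's theorem gives the weight $\exp(wX_s-(\lambda w+w^2/2)a)$. Conditioned on first reaching 0 at time $t$, the unperturbed path is a three-dimensional Bessel bridge. With $Z$ standard normal in $\mathbb R^3$ and $\mathbf e$ a unit vector, we obtain

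$$1+\psi=e^{-(\lambda w+w^2/2)a}\,\Psi\Big(w\sqrt{as/t},\ \sqrt{a/(st)}\Big),\qquad\Psi(\beta,\zeta)=Ee^{\beta|Z+\zeta\mathbf e|}.$$

The function $\Psi$ is smooth, since the shift $\zeta\mathbf e$ can be moved into the Gaussian density. Also $\Psi(0,\zeta)=1$ and $\partial_\beta\Psi(0,0)=\sqrt{8/\pi}$.

Let $2\le L\le1/w$. Taylor's formula in $w$ and $\sqrt a$ gives

$$\psi=\sqrt{8/\pi}\,w\sqrt a+wa\,\Theta(s,\sqrt a). \tag{8}$$

For $\frac12\le s\le L+1$ and $a\le2L$, the function $\Theta$ and its derivatives of order at most 6 are bounded by $L^C$, uniformly in $w$.

**Truncation.** Let $0<\epsilon<1/2$. Multiply both terms of (8) by a smooth cutoff in $a$ that equals 1 on $[2\epsilon,L]$ and is supported in $[\epsilon,2L]$. Multiply the second term also by a smooth cutoff in $s$ that equals 1 on $[1,L]$ and is supported in $[\frac12,L+1]$. Call the sum $\tilde\psi$.

Split each term into smooth dyadic pieces on which $a\asymp r$. Integration by parts bounds the Fourier transforms of the pieces, in $a$ for the first term and in $(s,a)$ for the second, by

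$$\frac{Cwr^{3/2}}{(1+r|\omega|)^3}\qquad\text{and}\qquad\frac{CwL^Cr^2}{(1+|\omega'|)^3(1+r|\omega|)^3}.$$

Integrate these bounds and sum over dyadic $r$. Returning to the variables $(s,t)$, we get $\tilde\psi=\int e^{i(\omega_1s+\omega_2t)}\,dm$ for a complex measure $m$. With $\bar\omega=\sqrt{(1+|\omega_1|)(1+|\omega_2|)}$, it satisfies

$$\int d|m|\le CwL^C,\qquad M:=\int\bar\omega\,d|m|\le Cw\epsilon^{-1/2}+CwL^C\log(1/\epsilon). \tag{9}$$

Choose $L=\log^2(1/w)$ and $\epsilon=Kw^2$, with $K$ a large absolute constant. Then $M\le1/32$ for small $w$.

**The hidden input.** Draw $(\omega_1,\omega_2)$ from $\bar\omega\,|m|/M$, and draw an independent uniform phase $\phi$. Let $\vartheta$ be the argument of $dm/d|m|$ at the chosen frequency. Define

$$p(s)=\sqrt{\frac{2M}{1+|\omega_1|}}\cos(\omega_1s+\phi),\qquad q(t)=\sqrt{\frac{2M}{1+|\omega_2|}}\cos(\omega_2t+\vartheta-\phi).$$

Then $|p|,|q|\le1/4$. Since $\tilde\psi$ is real,

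$$E\big[(1+p(s))(1+q(t))\big]=1+\tilde\psi(s,t).$$

The density proportional to $g(s-1)g(t)(1+\tilde\psi)$ is therefore a mixture of product laws, with factors proportional to $g(s-1)(1+p(s))$ and $g(t)(1+q(t))$. The mixing law is that of $(\omega_1,\omega_2,\phi)$, reweighted by the two normalizing constants. Draw one such hidden variable independently for each trial.

Each factor is the spike law of an admissible neuron. Indeed, weighting a spike time by $1+\operatorname{Re}(Ae^{i\omega\tau})$ is the Doob transform with

$$h(t,x)=1+\operatorname{Re}\Big(Ae^{i\omega t}\,e^{-x(\sqrt{\lambda^2-2i\omega}-\lambda)}\Big).$$

It replaces the speed $\lambda$ by $u=\lambda-\partial_x\log h$. Here $|A|=\sqrt{2M/(1+|\omega|)}$. The number $\sqrt{\lambda^2-2i\omega}-\lambda$ has nonnegative real part and modulus at most $\sqrt{2|\omega|}$. So $h\ge3/4$ and $|\partial_xh|\le2\sqrt M$, which gives $|u|\le1$. We have built a white-noise circuit with no synapse.

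**The distance.** On $\{s\le L,\ t\le L\}$, the functions $\psi$ and $\tilde\psi$ differ only where $0<a<2\epsilon$, and there by at most $Cw\sqrt\epsilon$. The complement of this set has mass at most $Ce^{-cL}$ under both densities. Also $1+\tilde\psi\ge9/16$, and normalizing a density at most doubles its Hellinger distance from a probability density. The squared Hellinger distance per trial is therefore at most

$$C(w^2\epsilon^2+e^{-cL})\le Cw^6. \tag{10}$$

In both circuits, the recording is the same function of at most $D+1$ independent trials. Squared Hellinger distance is subadditive over trials, which gives the total variation bound in (a).

Both trial densities are bounded below on $[2,4]\times[1,5]$ and have uniformly exponential tails. Each trial thus contributes to $N$ with conditional probability at least $c\Delta$, and at least $cD$ trials are completed with probability tending to 1. This proves the claim about $N$.

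**Variance modulation.** For (b), take $L=w^{-c}$ with $c$ small, and $\epsilon=e^{-L}$. Repeat the construction with the factors $1+|\omega_i|$ replaced by 1. By the first bound in (9), $p$ and $q$ tend uniformly to 0 with $w$.

Let $F$ be the distribution function of $g$, and let $\tilde F$ be that of a tilted density whose ratio to $g$ lies within $1\pm\eta'$. The original neuron run on the clock $\chi=F^{-1}\circ\tilde F$ has spike law $\tilde F$, noise variance $\chi'$ and speed $\lambda\chi'$.

We have $|\tilde F-F|\le\eta'\min(F,1-F)$. The function $|g'|\min(F,1-F)/g^2$ is bounded, since it is continuous and tends to 1 at 0 and at infinity. Hence $\log(g\circ F^{-1})$ changes by $O(\eta')$ between $F(t)$ and $\tilde F(t)$. It follows that

$$\chi'=\tilde F'/g(\chi)=1+O(\eta').$$

For small $w$, the variance therefore lies in $[1-\eta,1+\eta]$. The left side of (10) is now at most $Ce^{-cL}$, which proves (b). ∎

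### 4.6 Proof of Theorem 3

Write $\tilde O(x)$ for a quantity bounded by $C_\varepsilon D^\varepsilon x$ for every $\varepsilon>0$. Call an event *negligible* if its probability decays faster than every power of $D$. Because $\Lambda\ge\log D$, a Brownian oscillation larger than $\Lambda\sqrt h$ over a given interval of length $h$ is negligible.

Measure time from $k\Delta$ and put $\ell=1/(8\Lambda^2)$. Condition on $\mathcal F_{-\ell}$, on the event $G_k$ that each neuron active at that time has $|Y|\le\Lambda$.

Outside a negligible event, $|Y|\le4\Lambda$ up to time $2\Delta$. A neuron that is refractory at $-\ell$ then cannot reach threshold, and the conditional means below are negligible. So suppose that both neurons are active.

**Lemma 4.** *Let $\eta=\sqrt\Delta$, $a=8\Lambda\Delta$ and $v=w_{-\eta}$. There is a measure $\nu(dy,dv)$, supported on $0<y\le4\Lambda$ and of mass $|\nu|=\tilde O(1)$, with the following property. Under $Q$, the law of $(X_0,Y_0,v)$ on $\{\tau>0,\ X_0\le a\}$ is within total variation distance $\tilde O(\Delta^{5/4})$ of*

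$$1_{(0,a]}(x)\,dx\;\nu(dy,dv).$$

*The same holds for the reference, with $v=0$.*

**Proof.** Continue the path past $\tau$ with $b=0$. Since $\Lambda^2\ell\le1$, the Girsanov density relative to $b\equiv0$ has bounded moments of every order. When $b\equiv0$, both $(X_0,Y_0)$ and $X_0$ have Gaussian densities of size $\tilde O(1)$.

By Hölder's inequality, the strip $\{0<X_0\le a\}$ has probability $\tilde O(\Delta)$, and its part with $|Y_0|\le4\Lambda\sqrt\eta$ has probability $\tilde O(\Delta^{5/4})$. These bounds hold for every drift bounded by $\Lambda$. We now make three replacements on the strip.

First, replace $\{\tau>0\}$ by $\{\tau>-\eta,\ 0<Y_0\le4\Lambda\}$. Outside a negligible event, $Y$ varies on $[-\eta,0]$ by at most $r=2\Lambda\sqrt\eta$. If $Y_0>r$, then $X$ decreases on this interval and the two events agree. If $Y_0<-2r$, then $X_{-\eta}\le a-r\eta<0$ and both events fail. The remaining case has probability $\tilde O(\Delta^{5/4})$.

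Second, set $b=0$ on $[-\eta,0]$. The corresponding Girsanov density is $1+O(\Lambda\sqrt\eta)$ in each $L^p$. By Hölder's inequality, the cost on the strip is $\tilde O(\Delta\sqrt\eta)=\tilde O(\Delta^{5/4})$.

Third, given the path up to $-\eta$ and the value $Y_0$, the position $X_0$ is now Gaussian with variance $\eta^3/12$. Replace its density on $(0,a]$ by its value at 0. If the mean is within $\log D$ standard deviations of 0, the relative change is $\tilde O(a\eta^{-3/2})=\tilde O(\Delta^{1/4})$. Otherwise both densities are negligible. The cost is again $\tilde O(\Delta^{5/4})$.

The resulting measure has the stated product form, and its mass $a|\nu|$ is $\tilde O(\Delta)$. ∎

Let $0<s\le\Delta$ and $0\le t\le3\Delta/2$. Outside a negligible event, under $Q_s$,

$$X_t=X_0-Y_0t-v(t-s)_++\tilde O(\Delta^{3/2}).$$

For $y>0$, the running maximum of $yt+v(t-s)_+$ is $y\min(t,s)+(y+v)_+(t-s)_+$, which is at most $a$ on the support of $\nu$. Lemma 4 therefore gives

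$$Q_s(0<\tau\le t)=\rho t+\rho'(t-s)_++\tilde O(\Delta^{5/4}),$$

where

$$\rho=\int y\,d\nu,\qquad\rho'=\int\big((y+v)_+-y\big)\,d\nu.$$

The same formula holds under $Q$ without the $\rho'$ term. Likewise, the reference satisfies $P(0<s\le t)=\rho_Rt+\tilde O(\Delta^{5/4})$ for some $\rho_R=\tilde O(1)$.

Integrate over $s$, using integration by parts to replace its law by $\rho_R\,ds$. Up to errors $\tilde O(\Delta^{9/4})$,

$$E\hat\theta_k=\tfrac18\rho_R\rho'\Delta^2,\qquad E\theta_k=\tfrac12\rho_R\rho'\Delta^2,\qquad EN_k=\rho_R\big(\rho+\tfrac78\rho'\big)\Delta^2.$$

If $w_t\ge w_*$, then $\rho'\ge w_*|\nu|$ and $\rho+\frac78\rho'\le5\Lambda|\nu|$. If $w_t\le-w_*$, then

$$-\rho'=\int\min(y,|v|)\,d\nu\ge\frac{w_*\rho}{4\Lambda}.$$

In either case,

$$\pm E\hat\theta_k\ge\frac{w_*}{40\Lambda}EN_k-\tilde O(\Delta^{9/4}).$$

Apply Lemma 1 to $1_{G_k}(4\hat\theta_k-\theta_k)$, to its negative, and to $1_{G_k}\big(w_*N_k/(40\Lambda)\mp\hat\theta_k\big)$. Here $\beta=\tilde O(\Delta^{5/4})$ and $p=\tilde O(\Delta)$, and we take $z=2\log D$. With $\Delta=D^{-2/3}$, each bound is $\tilde O(D^{1/6})$. Every $G_k$ occurs outside an event of probability $p_D$, which completes the proof. ∎
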